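# Monotone Aggregation of Conformity Scores Costs One Label

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction sets for $K$-class classification can be made smaller by averaging the THR, APS and RANK scores with learned weights. However, an average depends on the arbitrary scale of each score. The scale-free alternative, a general increasing function of the three scores, ranges over a class of infinite VC dimension. In this paper, we determine the cost of competing with the best such function, with no assumption on the distribution or on the classifier. Our method rounds the scores, fits one isotonic regression and calibrates the result. It has finite-sample coverage $1-\alpha$, and its expected set size exceeds that of the best monotone aggregation at the same level by at most $1+O(K(\alpha n)^{-1/3})$. Both terms are necessary: the cube-root rate is minimax in $K$, $\alpha$ and $n$, and no amount of data brings the worst-case excess below $1-2\alpha/(K-2)$. Randomizing APS removes the extra label. Replacing APS by the THR score at a second temperature raises the cost to order $K$ at every sample size.

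## 1 Introduction

Split conformal prediction [1, 2] turns any score function into prediction sets that contain the true label with probability at least $1-\alpha$. The score decides how large the sets are. In classification, three standard choices are the estimated probability of a label (THR) [3], the total probability of the labels that are no more likely (APS) [4], and the rank of the label (RANK) [5].

Luo and Zhou [6] combine these scores by a weighted average. The resulting prediction rules are halfspaces in score space, so Vapnik–Chervonenkis (VC) theory shows that nearly optimal weights can be learned. Linearity, however, has no special status here. Replacing a score by its logarithm leaves its own conformal sets unchanged, but it changes the averages. The feature of an average that does not depend on scale is monotonicity: a label that is better on every score receives a higher priority. We therefore ask:

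> *Can a valid procedure compete with the best monotone function of THR, APS and RANK?*

Standard theory suggests that it cannot. Monotone rules shatter every antichain, and the three scores produce arbitrarily large antichains. We show that it can nevertheless be done, at the price of one label. Our contribution has three parts.

1. **A Method for All Monotone Aggregations:** One convex program, followed by split conformal calibration, comes within $1+O(K(\alpha n)^{-1/3})$ labels of the best monotone aggregation. The comparison is at the same coverage level. It needs no density, smoothness or calibration assumption.

2. **Matching Lower Bounds:** Both the single label and the cube-root term are unavoidable. This holds even for procedures that know the distribution of the features and may output arbitrary sets.

3. **The Role of the Particular Scores:** THR is the increment of APS per unit of RANK, and this identity drives the result. For another natural triple of scores from the same classifier, every valid procedure loses at least $(K-2)/4$ labels in the worst case.

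Section 2 describes the method, and Section 3 states the upper and lower bounds. Section 4 shows that the method can beat every weighted average by order $K$ labels. Section 5 discusses related work, and Section 6 concludes. All proofs are in the appendix.

## 2 Methodology

### 2.1 Conformal Prediction for Classification

Let $(X,Y)\sim P$ with $Y\in[K]$ and $K\ge3$. A classifier trained on separate data supplies a probability vector $\hat p(x)$, which need not be accurate. We have $2n$ labeled examples, divided into sets $\mathcal I_1$ and $\mathcal I_2$ of size $n$. These examples and the test example are i.i.d.

For a possibly randomized prediction rule $C$, its expected size and miscoverage are
$$S(C)=\mathbb E|C(X)|,\qquad M(C)=\mathbb P(Y\notin C(X)).$$
For a fitted rule these are computed with the labeled data held fixed. We write $S_n$, $M_n$ and $P_n$ for the empirical versions on $\mathcal I_1$. A nonrandomized rule is identified with the set $\{(x,y):y\in C(x)\}$. The letter $c$ denotes an absolute constant that may change from line to line.

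### 2.2 The Three Score Functions

Sort the entries of $\hat p(x)$ as $p_1\le\dots\le p_K$, breaking ties by label index. If $y$ is the label in position $r$, its THR, APS and RANK scores form the vector
$$s(x,y)=\big(p_r,\;\;p_1+\dots+p_{r-1}+\xi p_r,\;\;r\big)\in\mathbb R_+^3 .$$
We treat two versions.

- **Plain scores:** $\xi=1$. When the probabilities are distinct, these are the scores of [6], up to a shift of RANK.
- **Randomized scores:** $\xi$ is uniform on $(0,1]$, as in [4]. It is drawn once per example, independently of everything else, and is then regarded as part of $x$.

### 2.3 Monotone Aggregation of Score Functions

Order $\mathbb R_+^3$ coordinatewise. An *upper set* is a Borel set $U$ such that $z\in U$ and $z\le z'$ imply $z'\in U$. Thresholding a nondecreasing function of the scores gives a rule
$$C_U(x)=\{y:s(x,y)\in U\}$$
with $U$ an upper set. Our benchmark is
$$\mathrm{OPT}(\alpha)=\inf\{S(C_U):U\text{ is an upper set},\ M(C_U)\le\alpha\},$$
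with $\mathrm{OPT}(\alpha)=K$ for $\alpha\le0$. Each version of the scores has its own benchmark.

The class contains all averages with nonnegative weights, after any increasing rescaling of each score. It is closed under finite unions, intersections and majority votes. It also contains RAPS [7], randomized in the same way as APS, for all values of its hyperparameters.

### 2.4 The Aggregated Score and the Threshold

A *resolution* is a number $\Delta=2^i$ with $i\in\mathbb Z$. For plain scores we require $\Delta\ge1$. Let $\lceil v\rceil_\delta=\delta\lceil v/\delta\rceil$ for $\delta>0$, and let $\lceil v\rceil_0=v$. Let $p^\flat$ be the largest power of two not exceeding $p$, with $0^\flat=0$. Define
$$\rho_\Delta(p,A,r)=\big(p,\ \lceil A\rceil_{\Delta p^\flat},\ \lceil r\rceil_\Delta\big),\qquad C_U^\Delta(x)=\{y:\rho_\Delta(s(x,y))\in U\}.$$
Thus THR is left unchanged, and it sets the mesh on which APS is rounded.

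**Algorithm 1 (Isotonic aggregation).** The inputs are the labeled data, a level $\alpha\in(0,1)$ and a resolution $\Delta\le K$.

1. **Rounding.** Compute $z_{iy}=\rho_\Delta(s(X_i,y))$ for $i\in\mathcal I_1$ and $y\in[K]$.

2. **Fitting.** Find the values $\hat g(z_{iy})$ that minimize
$$\sum_{i\in\mathcal I_1}\sum_{y\in[K]}\big(\mathbf 1\{Y_i=y\}-g(z_{iy})\big)^2$$
over nondecreasing $g$. Extend them by $\hat g(z)=\max\{\hat g(z_{iy}):z_{iy}\le z\}$, with $\max\emptyset=0$. Put $\hat s=\hat g\circ\rho_\Delta\circ s$.

3. **Calibration.** Give each example an independent tie-breaker $\omega$, uniform on $[0,1]$. Let $k=\lfloor\alpha(n+1)\rfloor$. Let $(q,\omega_0)$ be the $k$-th smallest of the pairs $(\hat s(X_i,Y_i),\omega_i)$, $i\in\mathcal I_2$, in lexicographic order. If $k=0$, take $(q,\omega_0)=(0,0)$.

4. **Prediction.** Output $\hat C=\hat C_{q,\omega_0}$, where
$$\hat C_{q,\omega_0}(x)=\{y:(\hat s(x,y),\omega)\ge_{\rm lex}(q,\omega_0)\}.$$

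Step 2 is a convex quadratic program with at most $nK$ variables, so no grid search is needed. The data split is the validity-first split of [8, 6].

## 3 Theoretical Analysis

### 3.1 Overview of the Results

**Validity** follows from exchangeability, because $\hat s$ does not depend on $\mathcal I_2$.

**Efficiency** cannot come from uniform convergence over the rules $C_U$, since their VC dimension is infinite. We show instead that rounding adds at most $\Delta$ labels to any such rule, and that the rounded scores lie on $O(K^2/\Delta^2)$ chains. A direct VC bound for the rounded rules would give only a fourth-root rate. The sharp rate uses all resolutions at once, together with the fact that a nearly optimal rule cannot gain much coverage from a few more labels.

Whenever $\alpha n\ge1$, we write
$$\kappa=K(\alpha n)^{-1/3}\le K .$$

### 3.2 Results on the Rounded Scores

**Lemma 1.** *Let $\Delta\le\Delta'$ be resolutions.*

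*(a) The map $\rho_\Delta$ is nondecreasing, $z\le\rho_\Delta(z)\le\rho_{\Delta'}(z)$, and $\rho_{\Delta'}\circ\rho_\Delta=\rho_{\Delta'}$.*

*(b) For every upper set $U$, we have $C_U\subseteq C_U^\Delta$ and $S(C_U^\Delta)\le S(C_U)+\Delta$.*

Fix a resolution $\Delta\le K$. Put $\Delta_j=2^j\Delta$, and let $J$ be the least integer with $\Delta_J\ge2K$. Then $2^J<4K/\Delta$. For an upper set $U$, define
$$V_j=C_U^{\Delta_j}\quad(0\le j\le J),\qquad V_{J+1}(x)=[K],\qquad G_j=V_{j+1}\setminus V_j .$$
By Lemma 1(a), the rules $V_j$ increase with $j$.

**Lemma 2.** *Let $t\ge1$ and $\eta\in(0,1]$. Each of the following holds with probability at least $1-e^{-t}$, simultaneously for all upper sets $U$.*

*(a)* $\displaystyle |M_n(V_0)-M(V_0)|\le4\eta\sum_{j=0}^J3^{-j}P(G_j)+\frac{cK^2(t+\log(1/\eta))}{\eta\Delta^2n}.$

*(b)* $\displaystyle |S_n(V_0)-S(V_0)|\le cK\sqrt{\frac{K/\Delta+t}{n}}.$

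The lemmas are proved in Appendices A and B. The theorems below are proved in Appendices C and D.

### 3.3 Validity and Efficiency of Isotonic Aggregation

The first theorem concerns the fitted score at all thresholds simultaneously.

**Theorem 1.** *Let $t\ge1$, $\eta\in(0,1]$, and*
$$\varepsilon=\frac{cK^2(t+\log(1/\eta))}{\eta\Delta^2n},\qquad\zeta=cK\sqrt{\frac{K/\Delta+t}{n}}.$$
*With probability at least $1-2e^{-t}$ over $\mathcal I_1$, for all $q\ge0$, $\omega_0\in[0,1]$ and upper sets $U$,*
$$qS(\hat C_{q,\omega_0})+M(\hat C_{q,\omega_0})\le q\big[S(C_U)+(1+\eta)\Delta+\zeta\big]+M(C_U)+\varepsilon.\tag{1}$$
*On the same event,*
$$S(\hat C_{q,\omega_0})\le\mathrm{OPT}\big(M(\hat C_{q,\omega_0})-\varepsilon\big)+(1+\eta)\Delta+\zeta.\tag{2}$$

For fixed $K$, $\Delta$, $\eta$ and $t$, the coverage level in (2) is shifted by only $O(1/n)$. The next theorem removes the shift.

**Theorem 2.** *Algorithm 1 satisfies $\mathbb P(Y\in\hat C(X))\ge1-\alpha$. If $\alpha n\ge1$, the following hold for every distribution and classifier, with expectation over all the data.*

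*(a) For plain scores and $\Delta=\max\{1,\kappa^\flat\}$,*
$$\mathbb E|\hat C(X)|\le\mathrm{OPT}(\alpha)+1+c\kappa.$$

*(b) For randomized scores and $\Delta=\kappa^\flat$,*
$$\mathbb E|\hat C(X)|\le\mathrm{OPT}(\alpha)+c\kappa.$$

### 3.4 Lower Bounds

For the lower bounds, let the feature be the probability vector itself. A *valid procedure* uses $2n$ labeled examples and has marginal coverage at least $1-\alpha$ under every $P$. It may randomize, output any subset of $[K]$, and know the law of $X$. In particular, it may use unlabeled test features, as the data leakage methods of [6] do. Define the minimax excess size
$$\mathcal E_n=\inf_{\hat C\text{ valid}}\ \sup_P\ \big\{\mathbb E|\hat C(X)|-\mathrm{OPT}(\alpha)\big\}.$$

**Theorem 3.** *Let $0<\alpha\le1/4$.*

*(a) For plain scores and every $n$, we have $\mathcal E_n\ge1-2\alpha/(K-2)$. This remains true if the benchmark contains only thresholds of $f(\mathrm{THR})+\mathrm{APS}$ with $f$ increasing.*

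*(b) For plain or randomized scores, if $\alpha n\ge1$ and $\kappa\ge16$, then $\mathcal E_n\ge\kappa/128$.*

All three scores order the labels of a given feature in the same way. The next theorem shows that this property alone does not explain Theorem 2.

**Theorem 4.** *Let $0<\alpha\le1/4$. Replace APS by the THR score at temperature two, $\sqrt{p_r}/\sum_{j}\sqrt{p_j}$, and define $\mathrm{OPT}$ and $\mathcal E_n$ for the new triple. Then $\mathcal E_n\ge(K-2)/4$ for every $n$.*

### 3.5 Conclusion of Theoretical Results

Let $\alpha\le1/4$ and $\alpha n\ge1$. If $\kappa<16$, the bound in Theorem 3(a) already exceeds $\kappa/128$. For plain scores we therefore obtain
$$\max\Big\{1-\frac{2\alpha}{K-2},\ \frac{K}{128(\alpha n)^{1/3}}\Big\}\ \le\ \mathcal E_n\ \le\ 1+\frac{cK}{(\alpha n)^{1/3}}.$$
Hence $\mathcal E_n\asymp1+K(\alpha n)^{-1/3}$, with absolute constants and no logarithmic factors. For $K=100$ and $\alpha=0.05$, the limit of $\mathcal E_n$ lies between $0.998$ and $1$.

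For randomized scores the limit is zero. The randomization of APS plays no role in the VC analysis of weighted averages, but it decides whether monotone aggregation can be learned with vanishing worst-case excess.

## 4 Comparison with Weighted Averaging

The analysis in [6] has a size error of order $K\sqrt{\log n/n}$, relative to the best average at a perturbed level. Our error is larger, and our benchmark is stronger. The following example shows that the difference between the benchmarks can outweigh both errors.

**Proposition 1.** *Let $K\ge24$ and $0<\alpha\le1/4$. For either version of the scores, there is a distribution under which every rule $C(x)=\{y:\langle\boldsymbol w,s(x,y)\rangle\ge v\}$ with $\boldsymbol w\in\mathbb R^3$, $v\in\mathbb R$ and $M(C)\le\alpha$ satisfies*
$$S(C)\ge\mathrm{OPT}(\alpha)+\tfrac13\lfloor K/24\rfloor .$$

On this distribution, Theorem 2 shows that Algorithm 1 beats even the population-optimal weights by order $K$ labels, once $K$ and $\alpha n$ exceed absolute constants.

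## 5 Related Work

The closest work is that of Luo and Zhou [6], whose scores and size criterion we use. Yang and Kuchibhotla [8] and Liang, Zhu and Barber [9] study the selection of a score for efficiency. Bai et al. [10] optimize over general classes, with guarantees that rest on uniform convergence of coverage and size. Such convergence does not hold distribution-free for our class.

Several nonlinear aggregations have been proposed. Ochoa Rivera, Patel and Tewari [11] intersect halfspaces in score space, and Tawachi and Laufer-Goldshtein [12] select cells of a partition of that space. Xu et al. [13] point out that averaging presumes commensurable scores. They intersect single-score sets and prove optimality among such intersections under regularity conditions. Applied to our three scores, the sets of [11] and the marginal sets of [13] have the form $C_U$. We know of no earlier distribution-free size guarantee relative to all monotone aggregations.

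Isotonic regression and the optimality of its level sets are classical [14]. It has been used to calibrate one classifier [15] and to combine several [16]. Rates of order $n^{-1/d}$ in dimension $d$, up to logarithms, are known for isotonic regression [17] and monotone classification [18] under lattice or density assumptions on the design. Score vectors need not satisfy these assumptions, and Theorem 4 shows that in general no rate holds without them. Chain decompositions are an established tool in monotone classification [19]. Our proofs also use chaining, the control of variance by excess risk [20], and Assouad's method [21]. The new ingredient is the rounding of Lemma 1, which replaces any assumption on the design at the cost of one label.

## 6 Conclusion and Discussion

For THR, APS and RANK, a valid procedure can compete with every monotone aggregation. The minimax excess size is of order $1+K(\alpha n)^{-1/3}$, and isotonic regression on rounded scores attains it. These are worst-case results. We have not optimized the constants, and we report no experiments. Two directions remain open.

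1. **Randomized Scores with Very Large Samples:** We prove that Theorem 2(b) is sharp only when $\alpha n\le(K/16)^3$. Beyond this range a faster rate may be possible.

2. **Instance-Dependent Bounds:** When the optimal sets are much smaller than $K$, a resolution that varies with the rank may reduce the dependence on $K$.

---

## Appendix A. Proof of Lemma 1

(a) All nonzero meshes are powers of two, so a coarser grid is contained in a finer one. Rounding up is therefore nondecreasing in both the argument and the mesh. Rounding up to a fine grid and then to a coarse grid equals rounding up to the coarse grid. The claims follow because $p^\flat$ is nondecreasing in $p$ and $\rho_\Delta$ leaves $p$ unchanged.

(b) The inclusion follows from $z\le\rho_\Delta(z)$. For the size bound, fix the probability vector and define the nondecreasing path
$$\gamma(u)=\Big(p_{\lceil u\rceil},\ \int_0^up_{\lceil v\rceil}\,dv,\ \lceil u\rceil\Big),\qquad0<u\le K.$$
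The label in position $r$ has score vector $\gamma(r-1+\xi)$. We claim that
$$\rho_\Delta(\gamma(u))\le\gamma(u+\Delta)\qquad\text{whenever }u+\Delta\le K.\tag{3}$$
Write $r=\lceil u\rceil$. The first coordinate is immediate. Between $u$ and $u+\Delta$ the integral grows by at least $\Delta p_r$, while rounding adds at most $\Delta p_r^\flat\le\Delta p_r$. For the third coordinate, $\lceil r\rceil_\Delta=r$ if $\Delta<1$, and $\lceil r\rceil_\Delta\le r+\Delta=\lceil u+\Delta\rceil$ otherwise. This proves (3).

The set $I=\{u\in(0,K]:\gamma(u)\notin U\}$ is an initial interval. By (3), a label at $u$ can belong to $C_U^\Delta\setminus C_U$ only if $u\in I$ and $u+\Delta\notin I$. These values of $u$ lie in a half-open interval of length $\Delta$ that does not depend on $\xi$. Such an interval contains exactly $\Delta$ points of $\xi+\mathbb Z$ when $\Delta$ is an integer. It contains $\Delta$ such points on average when $\xi$ is uniform. ∎

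## Appendix B. Proof of Lemma 2

### B.1 Cells and Chains

For a pair $(x,y)$ with score vector $(p,A,r)$, put $L=A/p^\flat$ if $p>0$, and $L=1$ if $p=0$. Since $A\le Kp$, we have $0<L<2K$.

For $0\le j\le J$ and $a,b\in[2^{J-j}]$, define the *level-$j$ cell*
$$Q=\{(x,y):\lceil L/\Delta_j\rceil=a,\ \lceil r/\Delta_j\rceil=b\}.$$
There are $4^{J-j}$ such cells, some possibly empty. For $j<J$, the cell $Q$ is contained in its *parent* $Q'$, the level-$(j+1)$ cell with indices $(\lceil a/2\rceil,\lceil b/2\rceil)$.

On $Q$ we have
$$\rho_{\Delta_j}(s)=(p,\ a\Delta_jp^\flat,\ b\Delta_j).$$
This includes the case $p=0$, where $A=0$. The right side is a nondecreasing function of $p$ alone. Consequently
$$V_j\cap Q=Q\cap\{p\in I_Q\},\qquad I_Q=\{p\ge0:(p,a\Delta_jp^\flat,b\Delta_j)\in U\},\tag{4}$$
where $I_Q$ is empty or an upper half-line, and $I_Q\subseteq I_{Q'}$.

### B.2 Proof of Part (b)

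Fix a position $r$. The label in that position lies in one of $2^J$ level-$0$ cells. By (4), its inclusion in $V_0$ is decided within each cell by a threshold on $p$, so two features in the same cell cannot be shattered. The inclusion indicators therefore form a class of VC dimension at most $2^J<4K/\Delta$.

For a class of VC dimension at most $d$, the expected uniform deviation of empirical means is at most $c\sqrt{d/n}$ [22, Theorem 8.3.23]. Summing over $r$ gives
$$\mathbb E\sup_U|S_n(V_0)-S(V_0)|\le cK\sqrt{K/(\Delta n)}.$$
Changing one example changes the supremum by at most $K/n$. The bounded differences inequality completes the proof. ∎

### B.3 Proof of Part (a)

**Step 1: Removing atoms.** Let $F$ be the distribution function of the THR score $p$ of the true label. After enlarging the probability space, each example carries a variable $\tau$, uniform on $(0,1)$, with $p=F^{-1}(\tau)$. The measures $\mu_Q(\cdot)=P(Q\cap\{\tau\in\cdot\})$ have no atoms.

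Fix $U$. Let $u_Q$ be the right endpoint of the initial interval $\{\tau:F^{-1}(\tau)\notin I_Q\}$, or $0$ if this interval is empty. For a level-$j$ cell,
$$Q\cap\{\tau<u_Q\}\subseteq Q\setminus V_j\subseteq Q\cap\{\tau\le u_Q\}.$$
For the single level-$J$ cell, use the convention $u_{Q'}=v_{Q'}=0$. Then $u_{Q'}\le u_Q$ for every cell, and
$$P(G_j)=\sum_{Q\text{ of level }j}\mu_Q\big((u_{Q'},u_Q]\big).$$

**Step 2: Encoding $U$ by integers.** Working from level $J$ down to level $0$, define
$$k_Q=\big\lfloor n\mu_Q((v_{Q'},u_Q])\big\rfloor,$$
and let $v_Q$ be the smallest $v\ge v_{Q'}$ with $\mu_Q((v_{Q'},v])=k_Q/n$. By induction,
$$v_{Q'}\le v_Q\le u_Q,\qquad\mu_Q((v_Q,u_Q])<1/n.$$
Let $N_j$ be the sum of $k_Q$ over the level-$j$ cells. Split $(v_{Q'},u_Q]$ at $u_{Q'}$. Summed over the children of one parent, the lower pieces have mass $\mu_{Q'}((v_{Q'},u_{Q'}])<1/n$. Hence
$$N_j\le nP(G_j)+4^{J-j}.\tag{5}$$

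For a level-$0$ cell, let $v_Q^+$ be the largest $v\le1$ with $\mu_Q([v_Q,v])\le1/n$, so that $v_Q^+\ge u_Q$. Put
$$H_j=\bigcup_{Q\text{ of level }j}Q\cap\{v_{Q'}\le\tau<v_Q\},\qquad B=\bigcup_{Q\text{ of level }0}Q\cap\{v_Q\le\tau\le v_Q^+\}.$$
The sets $H_j$ are disjoint, and
$$\bigcup_jH_j\subseteq V_0^{\mathsf c}\subseteq B\cup\bigcup_jH_j,\qquad nP(H_j)=N_j,\qquad nP(B)\le4^J.\tag{6}$$
The set $H_j$ depends on $U$ only through the integers $k_Q$ at levels $j,\dots,J$. The set $B$ depends on $U$ only through the integers at all levels.

**Step 3: A weighted union bound.** Let $\theta_j=\eta3^{-j}$. Give the array of integers at levels $j,\dots,J$ the weight
$$W_j=\prod_{i=j}^J\ \prod_{Q\text{ of level }i}(1-e^{-\theta_i^2})\,e^{-\theta_i^2k_Q}.$$
For each $j$, these weights sum to one over all arrays of nonnegative integers. Put $\Lambda_j=t+j+3+\log(1/W_j)$. Since $1-e^{-\theta_i^2}\ge\theta_i^2/2$,
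$$\Lambda_j\le\sum_{i\ge j}\theta_i^2N_i+c\,4^{J-j}\big(t+j+\log(1/\eta)\big).$$
We have $\sum_{j\le i}\theta_i/\theta_j\le3/2$ and $\sum_{j\ge0}(3/4)^j(1+j)<\infty$. Therefore
$$\sum_j\frac{\Lambda_j}{\theta_j}\le\frac32\sum_j\theta_jN_j+\frac{c\,4^J(t+\log(1/\eta))}{\eta}.\tag{7}$$

For a fixed set $H$, $\Lambda>0$ and $\theta\in(0,1]$, Bernstein's inequality [23, Theorem 2.10] gives, with probability at least $1-2e^{-\Lambda}$,
$$n|P_n(H)-P(H)|\le\sqrt{2nP(H)\Lambda}+\Lambda/3\le\theta nP(H)+\Lambda/\theta.$$
Apply this to every possible $H_j$ with $(\theta_j,\Lambda_j)$, and to every possible $B$ with $(\theta_0,\Lambda_0)$. The total failure probability is at most $2e^{-t-3}\big(1+\sum_{j\ge0}e^{-j}\big)<e^{-t}$.

Outside the failure event, (6) gives for every $U$
$$\begin{aligned}
n|M_n(V_0)-M(V_0)|&\le\sum_jn|P_n(H_j)-P(H_j)|+n\max\{P_n(B),P(B)\}\\
&\le\sum_j\theta_jN_j+2\sum_j\frac{\Lambda_j}{\theta_j}+2\cdot4^J.
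\end{aligned}$$
Insert (7), then (5), and use $4^J<16K^2/\Delta^2$. ∎

## Appendix C. Preliminary Lemmas for the Theorems

### C.1 Level Sets of the Isotonic Fit

The following fact is standard [14]. We include the short proof.

**Lemma 3.** *For $q\ge0$, both $\{\hat g>q\}$ and $\{\hat g\ge q\}$ minimize $qS_n(C_U^\Delta)+M_n(C_U^\Delta)$ over upper sets $U$.*

*Proof.* The objective equals $1+\Phi(U)/n$, where
$$\Phi(U)=\sum_{(i,y):z_{iy}\in U}\big(q-\hat g(z_{iy})\big)+\sum_{(i,y):z_{iy}\in U}\big(\hat g(z_{iy})-\mathbf 1\{Y_i=y\}\big).$$
Both level sets minimize the first sum. For any upper set $U$ and $\delta>0$, the function $\hat g+\delta\mathbf 1_U$ is nondecreasing. Optimality of $\hat g$ then makes the second sum nonnegative. If $U$ is one of the two level sets, $\hat g-\delta\mathbf 1_U$ is also nondecreasing for small $\delta$, because $\hat g$ takes finitely many values. In that case the second sum is zero. ∎

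### C.2 A Family of Hard Distributions

This subsection applies to any score vector that includes THR and RANK and is nondecreasing in the position.

Take features $x_1,\dots,x_D$. Divide the labels of $x_i$, in increasing order of position, into a *tail* of $\ell_i\ge1$ labels, a *block* of $h$ labels, and a nonempty *head*. Call the features *separated* if the following hold, whatever the values of $\xi$.

- (i) Every head label has a larger THR score than every non-head label, across all the features.
- (ii) Score vectors of block labels of different features are incomparable.

Let $\bar\ell$ be the mean of the $\ell_i$, and put $\beta=\alpha/\bar\ell$. Suppose that $\pi\in(0,1)$ satisfies
$$\beta(K-h+h/\pi)\le1.\tag{8}$$
For $\sigma\in\{0,1\}^D$, define $P_\sigma$ as follows. The feature is uniform on $x_1,\dots,x_D$. Given $x_i$, each tail label has probability $\beta$, each block label has probability $\sigma_i\beta/\pi$, and the head labels share the rest equally. By (8), each head label has probability at least $\beta$.

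**Lemma 4.** *Suppose the features are separated and (8) holds.*

*(a) Under $P_\sigma$, every possibly randomized rule with $M(C)\le\alpha$ satisfies*
$$S(C)-\mathrm{OPT}(\alpha)\ge\frac1D\sum_{i=1}^D\ \sum_{y\in\text{block of }x_i}\Big[(1-\sigma_i)\,\mathbb P(y\in C(x_i))+\sigma_i\frac{1-\pi}{\pi}\,\mathbb P(y\notin C(x_i))\Big].$$

*(b)* $\displaystyle\mathcal E_n\ge h(1-\pi)\Big(1-\frac{2nh\beta}{\pi D}\Big).$

*Proof.* (a) Let $C_\sigma(x_i)$ consist of the head, together with the block if $\sigma_i=1$. Then $M(C_\sigma)=\beta\bar\ell=\alpha$.

Let $U$ be the upper closure of the score vectors of the included labels. We check that no excluded label has its score vector in $U$. By (i), an excluded label dominates no head label. Every non-head label is dominated by a block label of its own feature, so by (ii) it dominates no block label of another feature. A tail label does not dominate its own block, because its RANK is smaller. Hence $C_\sigma=C_U$ and $\mathrm{OPT}(\alpha)\le S(C_\sigma)$.

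Since $M(C)\le M(C_\sigma)$,
$$\begin{aligned}
S(C)-S(C_\sigma)&\ge S(C)-S(C_\sigma)+\frac{M(C)-M(C_\sigma)}{\beta}\\
&=\frac1D\sum_{i,y}\Big(1-\frac{P_\sigma(y\mid x_i)}{\beta}\Big)\Big(\mathbb P(y\in C(x_i))-\mathbf 1\{y\in C_\sigma(x_i)\}\Big).
\end{aligned}$$
The tail terms vanish, the head terms are nonnegative, and the block terms are those in the statement.

(b) Averaged over its labeled data, a valid procedure is a randomized rule to which (a) applies. Draw the $\sigma_i$ independently from the Bernoulli($\pi$) law. Fix $i$, a block label $y$ of $x_i$, and the other coordinates of $\sigma$. Let $\mathbb P_0$ and $\mathbb P_1$ correspond to the two values of $\sigma_i$. The average of the bracket in (a) over $\sigma_i$ is
$$(1-\pi)\big[\mathbb P_0(y\in\hat C(x_i))+\mathbb P_1(y\notin\hat C(x_i))\big].$$
The two distributions have the same law of $X$. Their total variation distance is $h\beta/(\pi D)$ for one labeled example, and at most $2nh\beta/(\pi D)$ for the whole sample. The sum of the two probabilities is therefore at least $1-2nh\beta/(\pi D)$. Sum over $i$ and $y$, and bound the supremum over $\sigma$ below by the average. ∎

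## Appendix D. Proof of the Theorems

### D.1 Proof of Theorem 1

Work on the two events of Lemma 2, with $\eta/96$ in place of $\eta$. These events do not depend on $q$. Let $\varepsilon_0$ be the last term in Lemma 2(a), and let $\zeta_0$ be the bound in Lemma 2(b).

Fix $q\ge0$ and write
$$R=qS+M,\qquad R_n=qS_n+M_n,\qquad R^*=\inf_UR(C_U^\Delta),\qquad e(U)=R(C_U^\Delta)-R^*.$$
By Lemma 1(a), $V_j=C_{U'}^\Delta$ for the upper set $U'=\rho_{\Delta_j}^{-1}(U)$. The rule $V_{J+1}$ also has this form, with $U'=\mathbb R_+^3$. Hence $R(V_{j+1})\ge R^*$ for $0\le j\le J$.

We also have $S(V_{j+1})\le S(V_0)+2^{j+1}\Delta$. For $j<J$ this follows from Lemma 1(b), and for $j=J$ from $\Delta_J\ge K$. Therefore
$$P(G_j)\le M(V_0)-M(V_{j+1})\le e(U)+2^{j+1}q\Delta.$$
Substitute this into Lemma 2(a), and use $\sum_j3^{-j}\le3/2$ and $\sum_j3^{-j}2^{j+1}\le6$. Together with Lemma 2(b), this gives for every $U$
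$$|R_n(C_U^\Delta)-R(C_U^\Delta)|\le\frac{e(U)}{16}+\frac{q\eta\Delta}{4}+\varepsilon_0+q\zeta_0.\tag{9}$$

Let $\hat U$ be either level set in Lemma 3, so that it minimizes $R_n$. Apply (9) to $\hat U$ and to a sequence of upper sets with $e(U)\to0$. We obtain
$$e(\hat U)\le\frac{e(\hat U)}{16}+\frac{q\eta\Delta}{2}+2\varepsilon_0+2q\zeta_0,$$
and hence $e(\hat U)\le q\eta\Delta+4\varepsilon_0+4q\zeta_0$.

By Lemma 1(b), $R^*\le q[S(C_U)+\Delta]+M(C_U)$ for every $U$. The rule $\hat C_{q,\omega_0}$ is a mixture of the two rules $C_{\hat U}^\Delta$. This proves (1), with $\varepsilon\ge4\varepsilon_0$ and $\zeta\ge4\zeta_0$.

If $M(\hat C_{q,\omega_0})\le\varepsilon$, then (2) is trivial. Otherwise (1) with $U=\mathbb R_+^3$ forces $q>0$. Apply (1) to any $U$ with $M(C_U)\le M(\hat C_{q,\omega_0})-\varepsilon$ and divide by $q$ to obtain (2). ∎

### D.2 Proof of Theorem 2

Given $\mathcal I_1$, the calibration pairs and the test pair are i.i.d. and almost surely distinct. The rank of the test pair is uniform, so the coverage is $1-k/(n+1)\ge1-\alpha$.

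Now suppose $\alpha n\ge1$, so that $k\ge1$. The miscoverage $\hat\alpha=M(\hat C)$ is distributed as the $k$-th smallest of $n$ uniform variables. Its mean is within $1/n$ of $\alpha$, and its variance is at most $\alpha/n$. Thus
$$\mathbb E(\alpha-\hat\alpha)_+\le1/n+\sqrt{\alpha/n}\le2\sqrt{\alpha/n}.\tag{10}$$

We claim that on the event of Theorem 1,
$$S(\hat C)\le\mathrm{OPT}(\alpha)+(1+\eta)\Delta+\zeta+\frac K\alpha(\alpha+\varepsilon-\hat\alpha)_+.\tag{11}$$
If $\hat\alpha\le\varepsilon$, the last term is at least $K$ and the claim holds. Otherwise $q>0$, as in Appendix D.1. Take any $U$ with $M(C_U)\le\alpha$, and put $\lambda=\min\{1,(\hat\alpha-\varepsilon)/\alpha\}$. Average (1) for $U$ and for $\mathbb R_+^3$, with weights $\lambda$ and $1-\lambda$. Since $\lambda\alpha+\varepsilon\le\hat\alpha$, dividing by $q$ gives
$$S(\hat C)\le\lambda S(C_U)+(1-\lambda)K+(1+\eta)\Delta+\zeta,$$
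which implies (11).

Let $T$ be the least integer $t\ge1$ for which the event of Theorem 1 holds. Then $\mathbb P(T>t)\le2e^{-t}$, so $\mathbb ET\le3$. Take expectations in (11) with $t=T$. Using (10), $K^3/n=\alpha\kappa^3$ and $K/\sqrt{\alpha n}\le\kappa$, we get
$$\mathbb E|\hat C(X)|-\mathrm{OPT}(\alpha)\le(1+\eta)\Delta+c\Big(\sqrt{\frac{\kappa^3}{\Delta}}+\frac{\kappa^3\log(e/\eta)}{\eta\Delta^2}+\kappa\Big).$$

If $\Delta=\kappa^\flat$, then $\kappa/2<\Delta\le\kappa$, and the choice $\eta=1$ bounds the right side by $c\kappa$. This proves (b), and also (a) when $\kappa\ge1$. If $\kappa<1$ and $\Delta=1$, choose $\eta=\kappa$. The right side is then at most $1+c\big(\kappa+\kappa^{3/2}+\kappa^2\log(e/\kappa)\big)\le1+c\kappa$. ∎

### D.3 Proof of Theorem 3

(a) Choose distinct numbers $v_1,\dots,v_D\in[0.25,0.3]$. The feature $x_i$ has one head label with estimated probability $0.3+v_i$ and one block label with estimated probability $v_i$. Its $K-2$ tail labels share the mass $0.7-2v_i\in[0.1,0.2]$ equally.

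Condition (i) is clear. The block label has score vector $(v_i,\,0.7-v_i,\,K-1)$, so (ii) holds. Since $D$ is arbitrary, this also shows that the rules $C_U$ have infinite VC dimension.

Here $h=1$ and $\beta=\alpha/(K-2)\le1/4$. With $\pi=2\beta$, the left side of (8) equals $\alpha+\beta+1/2\le1$. Letting $D\to\infty$ in Lemma 4(b) gives $\mathcal E_n\ge1-2\alpha/(K-2)$.

The proof of Lemma 4 uses the benchmark only through the rules $C_\sigma$. For small $\delta>0$, there is an increasing function $f$ within $\delta$ of the identity such that $f(v_i)=v_i+(2\sigma_i-1)\delta$. The sum THR $+$ APS is at most $0.4$ on tails, equals $0.7$ on blocks, and exceeds $1$ on heads. Hence $C_\sigma=\{f(\mathrm{THR})+\mathrm{APS}\ge0.7\}$, which proves the second assertion.

(b) Let $h$ be an integer with $1\le h\le K/8$. Put $m=\lfloor K/(8h)\rfloor\ge K/(16h)$ and $\bar p=1/(2K)$. We construct $D=m^2$ features $x_{ab}$, indexed by $a,b\in[m]$, with the following estimated probabilities.

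- The tail has $\lceil K/2\rceil+(a-1)h$ labels, which share the mass $bh\bar p$ equally.
- Each of the $h$ block labels has probability $p_{ab}=\bar p\,\big(1-\frac{a+b}{8m}\big)\in[\tfrac34\bar p,\bar p)$.
- The remaining labels form the head and share the remaining mass equally.

Each tail probability is at most $\bar p/4$. The head is nonempty because $\lceil K/2\rceil+K/8\le K-1$ for $K\ge8$. It has at most $K/2$ labels and mass at least $7/8$, so each head probability exceeds $\bar p$. Thus the three groups are correctly ordered and (i) holds.

To check (ii), suppose that a block label of $x_{a'b'}$ dominates a block label of $x_{ab}$.

- Comparing RANK gives $a'\ge a$.
- The APS scores in the block of $x_{ab}$ lie strictly between $bh\bar p$ and $(b+1)h\bar p$, so comparing APS gives $b'\ge b$.
- Comparing THR gives $a'+b'\le a+b$.

Hence $(a',b')=(a,b)$, and (ii) holds.

Take $\pi=1/2$. Since $\beta\le2\alpha/K$, we have $\beta(K+h)\le9\alpha/4\le1$, so (8) holds. Moreover,
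$$\frac{2nh\beta}{\pi D}\le\frac{8\alpha nh}{Km^2}\le2048\Big(\frac h\kappa\Big)^3.$$
For $16\le\kappa\le K$, choose $h=\lfloor\kappa/16\rfloor\ge\kappa/32$. The last display is then at most $1/2$, and Lemma 4(b) gives $\mathcal E_n\ge h/4\ge\kappa/128$. ∎

The ties in these constructions are inessential. Separation follows from strict inequalities, so it survives a small perturbation that makes the probabilities of each feature distinct.

### D.4 Proof of Theorem 4

Use one head label, $h=\lfloor(K-1)/2\rfloor$ block labels, and $\ell=K-1-h\ge h$ tail labels. Choose $0<u_1<\dots<u_D<1/(4K)$. In the feature $x_i$, each tail label has estimated probability $u_i$ and each block label has estimated probability $v_i=1/(4K)+i\delta$. For small $\delta\ge0$ the head probability exceeds $1/2$, so (i) holds.

The tempered score of a block label is $\sqrt{v_i}/Z_i$, where
$$Z_i=\ell\sqrt{u_i}+h\sqrt{v_i}+\sqrt{1-\ell u_i-hv_i}.$$
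At $\delta=0$, the number $Z_i$ strictly increases with $i$, because the tail probabilities are smaller than the head probability. For small $\delta>0$, the tempered score therefore strictly decreases with $i$, while the THR score strictly increases. This gives (ii).

With $\pi=1/2$, the left side of (8) is $\alpha(\ell+2h+1)/\ell\le4\alpha\le1$. Letting $D\to\infty$ in Lemma 4(b) gives $\mathcal E_n\ge h/2\ge(K-2)/4$. ∎

### D.5 Proof of Proposition 1

Use the construction in the proof of Theorem 3(b) with $h=\lfloor K/24\rfloor$, so that $m\ge3$. Keep only the features $x_{11},x_{12},x_{13}$, and take $\pi=1/2$ and $\sigma=(0,1,0)$. Separation and (8) hold as before.

Fix a block position and a value of $\xi$. The score vector at that position is an affine function of $b$, so the vector for $x_{12}$ is the midpoint of the other two. A halfspace that contains the midpoint contains at least one endpoint. The rule therefore either excludes this label for $x_{12}$, or includes it for $x_{11}$ or $x_{13}$.

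After averaging over $\xi$, each of the $h$ block positions contributes at least $1$ to the double sum in Lemma 4(a). Since $D=3$, we obtain $S(C)-\mathrm{OPT}(\alpha)\ge h/3$. ∎

## References

[1] V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[2] H. Papadopoulos, K. Proedrou, V. Vovk and A. Gammerman. Inductive confidence machines for regression. ECML, 2002.

[3] M. Sadinle, J. Lei and L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *JASA*, 2019.

[4] Y. Romano, M. Sesia and E. Candès. Classification with valid and adaptive coverage. NeurIPS, 2020.

[5] R. Luo and Z. Zhou. Trustworthy classification through rank-based conformal prediction sets. Preprint, 2024.

[6] R. Luo and Z. Zhou. Averaging of conformity scores for classification. arXiv:2407.10230.

[7] A. Angelopoulos, S. Bates, J. Malik and M. Jordan. Uncertainty sets for image classifiers using conformal prediction. ICLR, 2021.

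[8] Y. Yang and A. Kuchibhotla. Selection and aggregation of conformal prediction sets. *JASA*, 2025.

[9] R. Liang, W. Zhu and R. F. Barber. Conformal prediction after data-dependent model selection. arXiv:2408.07066.

[10] Y. Bai, S. Mei, H. Wang, Y. Zhou and C. Xiong. Efficient and differentiable conformal prediction with general function classes. arXiv:2202.11091.

[11] E. Ochoa Rivera, Y. Patel and A. Tewari. Conformal prediction for ensembles: improving efficiency via score-based aggregation. arXiv:2405.16246.

[12] Y. Tawachi and B. Laufer-Goldshtein. Multi-dimensional conformal prediction. ICLR, 2025.

[13] C. Xu, Y. Yu, H. Ren, Z. Wang and C. Zou. Aggregating conformal prediction sets via α-allocation. arXiv:2511.12065.

[14] T. Robertson, F. Wright and R. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

[15] B. Zadrozny and C. Elkan. Transforming classifier scores into accurate multiclass probability estimates. KDD, 2002.

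[16] W. Zhong and J. Kwok. Accurate probability calibration for multiple classifiers. IJCAI, 2013.

[17] Q. Han, T. Wang, S. Chatterjee and R. Samworth. Isotonic regression in general dimensions. arXiv:1708.09468.

[18] T. Kitagawa, S. Sakaguchi and A. Tetenov. Constrained classification and policy learning. arXiv:2106.12886.

[19] Y. Tao. Monotone classification with relative approximations. arXiv:2506.10775.

[20] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

[21] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
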